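# Below the Sign-Rank Barrier: On the Trade-off Between Distortion and Sensitivity in Embedding Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax over $d$-dimensional inner products can fit the uniform distribution on every $k$-subset of a large corpus only if $d\ge 2k$. We study what remains possible below this threshold, for fixed $k$ and growing corpus size $n$. Distortion is KL divergence, and sensitivity is the range $R$ of the logits. When $R$ is unrestricted, the optimal worst-case distortion is $(1-\lfloor d/2\rfloor/k)\log n+O_k(1)$. When $R$ is polynomial in $n$, it is $(1-o(1))\log n$ for every $d<2k$, asymptotically the same as ignoring the query. For $2\le d\le 2k-2$, coming within a small enough multiple of $\log n$ of the unrestricted optimum requires $R=\exp(n^{\Omega(1)})$. For $2\le d<k$ and large $R\le e^n$, the best worst-case improvement over ignoring the query is $\Theta((d/k)\log\log R)$. A super-polynomial sensitivity barrier therefore separates softmax embeddings from ideal diffusion retrieval, which needs only polynomial sensitivity even when conditioned on a single number.

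## 1. Introduction

Dense retrieval scores a document by its inner product with a query vector, so the dimension limits which relevance patterns can be represented (Weller et al., 2025). The paper *Beyond Embeddings* (Anonymous, 2026) studies this limit through two failure modes. *Distortion* is the divergence between the retrieved distribution and the uniform distribution on the relevant documents. *Sensitivity* is a Lipschitz constant of the retrieval map. Both are tracked as functions of the number $k$ of relevant documents, and that paper argues that lowering the first puts pressure on the second.

Its Theorem A.1 bounds the sensitivity of an embedding-conditioned score field from below by $\Omega(n^{2/d})$. The bound is described there as exponential, but it is polynomial in $n$, and no super-polynomial bound holds in that model (Sec. 4.3). This leaves open whether an exponential barrier exists, and how much distortion a given sensitivity can remove.

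We show that the barrier exists and is caused by the softmax output layer. Throughout, every $k$-subset of the corpus is a query and $k$ is fixed. Our contributions are as follows:

- **The Optimal Distortion:** For every $d<2k$ we determine the optimal distortion at unrestricted sensitivity, up to an additive $O(\log 2k)$. It is the same for the mean query and the worst query.

- **A Collapse at Polynomial Sensitivity:** For every $d<2k$, a retriever with polynomial logit range has a query with distortion at least $(1-o(1))\log n$. At $d=2k$, polynomial range suffices for vanishing distortion.

- **An Exponential Barrier:** For $2\le d\le 2k-2$, approaching the optimal worst-case distortion takes logit range $\exp(n^{\Theta(1)})$. For $2\le d<k$ we determine the whole trade-off, with leading coefficients that match within a factor of three.

## 2. Related Work

**Dimension and margin in retrieval** The threshold $2k$ comes from neighborly polytopes and sign-rank (Alon et al., 1985; 2016). Wang et al. (2026) establish it for top-$k$ retrieval, and Zucchet et al. (2026) for softmax representations of uniform distributions on $k$-sets. Weller et al. (2025) and Bangachev et al. (2026) relate dimension to the margin of exact retrieval. Their packing arguments force an inverse margin of order $n^{\Omega(k/d)}$, and Bangachev et al. show that inverse margin $O_k(n^{2k})$ suffices in dimension $2k+1$.

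These sensitivity bounds are polynomial, and they concern dimensions in which exact retrieval is possible. We treat the dimensions in which it is impossible. Goodman et al. (1989) showed that realizing certain specially constructed order types exactly needs exponentially many bits. Our bounds apply to rough approximation of the standard all-subsets task.

**The softmax bottleneck** Yang et al. (2018) and Ganea et al. (2019) study the loss caused by low-rank logits. Rauh (2013) studies the least worst-case divergence from a $d$-dimensional exponential family when all targets are allowed and the parameters are unbounded. We are not aware of earlier results giving the optimal divergence for uniform $k$-sets below dimension $2k$, or its dependence on the logit range.

**Borrowed tools** We count shallow subsets with the sampling method of Clarkson & Shor (1989) and the Upper Bound Theorem (McMullen, 1970). Our trimming lemma is a variant of outlier removal (Blum et al., 1998; Dunagan & Vempala, 2004). We use maximum-determinant bases as in Awerbuch & Kleinberg (2008). Rapidly growing coordinates are a standard device in discrete geometry (Bukh et al., 2011). The count in Theorem A.8 is analogous to a vertex bound for Minkowski sums (Weibel, 2012).

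## 3. Framework for Analyzing the Trade-off

The corpus is $[n]$, with $n>2k$, and a query is a $k$-subset $S\subset[n]$. A *retriever of dimension $d$* consists of document vectors $u_i\in\mathbb R^d$ and arbitrary query vectors $\theta_S\in\mathbb R^d$. It returns
$$p_S(i)=\frac{\exp\langle\theta_S,u_i\rangle}{\sum_{j}\exp\langle\theta_S,u_j\rangle}.$$
This is Eq. (1) of Anonymous (2026) with inner-product similarity and the temperature absorbed into $\theta_S$. Logarithms are natural. We write $r=\lfloor d/2\rfloor$, and $O_k,\Omega_k$ hide constants that depend only on $k$.

### 3.1. Geometric Failure Modes

**(i) Geometric distortion.** With $\pi_S$ uniform on $S$, let
$$\varepsilon(S)=\mathrm{KL}(\pi_S\,\|\,p_S).$$
The uniform distribution on the corpus, which ignores the query, has distortion $\varepsilon_0=\log(n/k)$.

**(ii) Geometric sensitivity.** A retriever has *logit range at most $R$* if $\langle\theta_S,u_i-u_j\rangle\le R$ for all $S,i,j$. We always take $R\ge e^3$. Let $\varepsilon^*(R)$ be the infimum of $\max_S\varepsilon(S)$ over such retrievers of dimension $d$.

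### 3.2. Logit Range and Lipschitz Constants

Suppose that $\|u_i\|\le1$ and $\theta_S=g(c_S)/\tau$, where the query codes $c_S$ have diameter at most $1$ and $g$ is $K$-Lipschitz. The codes may lie in any metric space, including a space of token sequences. If $k\ge2$ and every query has distortion at most $\varepsilon_0$, then the logit range is at most
$$2K/\tau+k\log n. \tag{1}$$

To see this, fix $i,j$ and a query $T$ containing both. The $k$ numbers $\log(np_T(l))$, $l\in T$, have nonnegative sum and are each at most $\log n$. Hence $|\langle\theta_T,u_i-u_j\rangle|\le k\log n$. Replacing $\theta_T$ by $\theta_S$ changes this inner product by at most $2K/\tau$.

Conversely, logit range $R$ can be realized with $K/\tau\le2dR$. Take a maximum-determinant basis among the vectors $u_i-u_1$, within their span. In these coordinates the documents have entries in $[-1,1]$ and the queries have entries in $[-R,R]$. Rescale by $\sqrt d$ and take $g=\mathrm{id}$ and $\tau=1/(2dR)$.

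Our super-polynomial bounds on $R$ are therefore also bounds on $K/\tau$.

## 4. Retrieval Below the Barrier

### 4.1. Unrestricted Sensitivity

For $d\ge2k$, the classical construction takes $u_i=(i,i^2,\dots,i^{2k})$ and logits $-2\log n\prod_{j\in S}(i-j)^2$. Its logit range is at most $n^{2k+1}$ and its distortion is at most $1/n$.

For $d<2k$, Theorems A.1 and A.3 give
$$\Big(1-\frac rk\Big)\varepsilon_0-8\log k-9\;\le\;\varepsilon^*(\infty)\;\le\;\Big(1-\frac rk\Big)\varepsilon_0+\log3. \tag{2}$$
For $d=1$ the upper bound is attained by ignoring the query. The lower bound also holds for the mean over queries. Each pair of dimensions thus removes a $1/k$ share of the distortion.

### 4.2. Bounded Sensitivity

**Collapse.** For every $d<2k$, Theorem A.5 gives
$$\varepsilon^*(R)\ge\varepsilon_0-O_k\big(\sqrt{\log R}\big).$$
The gradual improvement in (2) disappears whenever $R=n^{o(\log n)}$.

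**The double-logarithmic law.** For $2\le d<k$ and $R\le e^n$, Theorems A.1 and A.7 give
$$\frac rk\log\log R-O_k(1)\;\le\;\varepsilon_0-\varepsilon^*(R)\;\le\;\frac dk\log\log R+O_k(\log\log\log R).$$

**The exponential barrier.** Let $2\le d\le2k-2$, and fix $\gamma$ with $\max(d-k,0)/k<\gamma<r/k$. The least logit range that gives distortion at most $(1-\gamma)\varepsilon_0$ on every query is $\exp(n^{\Theta(1)})$ (Corollary A.9).

*Table 1.* Asymptotic value of $\varepsilon^*(R)/\log n$ for fixed $k$ and $d$.

| Dimension | $R=n^{2k+1}$ | $n^{2k+1}\le R\le\exp(n^{o(1)})$ | $R=\infty$ |
|---|---|---|---|
| $d\le k$ | $1$ | $1$ | $1-r/k$ |
| $k<d<2k$ | $1$ | at least $2-d/k$ | $1-r/k$ |
| $d\ge2k$ | $0$ | $0$ | $0$ |

### 4.3. Softmax Embeddings vs. Diffusion

Place the documents at $u_i=i/n$, and give the queries equally spaced codes in $[0,1]$. At noise level $\sigma$, the score of the smoothed target is $(\mathbb E[u\mid x,S]-x)/\sigma^2$. The scores of two queries differ by at most $\sigma^{-2}$ everywhere. Linear interpolation between codes therefore gives a field that is $n^k\sigma^{-2}$-Lipschitz in the code.

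An ideal sampler that stops at $\sigma=n^{-2}$ and rounds to the nearest document gives each relevant document probability at least $(1-e^{-n^2/8})/k$. Its distortion is $o(1)$ and its sensitivity is at most $n^{k+4}$. Embedding-conditioned diffusion thus avoids the super-polynomial barrier without token-level conditioning.

## 5. Implications for the Diagnostic Framework

### 5.1. Discussion

**Why the logits must be large.** Ranking $r$ relevant documents first needs only polynomial logits, by the classical construction. Low distortion also requires that the other relevant documents keep their probability. The logit function must then have narrow peaks at some documents and be almost flat across many others. Our construction achieves this by placing the corpus on many well-separated scales. A logit range of $R$ has room for only $O_k(\log R)$ scales, which explains the second logarithm.

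**Medians can hide the collapse.** Anonymous (2026) summarizes its measurements by medians over queries. For odd $d$ with $3\le d<2k$, polynomial logit range suffices to give 99% of the queries distortion at most $(1-r/k)\varepsilon_0+3$ (Theorem A.10). The worst query of the same retriever still has distortion $(1-o(1))\log n$. For $d<k$ and polynomial range, such queries always make up at least an inverse-polylogarithmic fraction of all queries (Theorem A.7).

### 5.2. Limitations and Future Work

**The remaining range.** For $k<d<2k$ and $0<\gamma\le(d-k)/k$, we prove only that worst-case distortion $(1-\gamma)\varepsilon_0$ requires $R=n^{\Omega(\log n)}$. In particular, we have no exponential lower bound at $d=2k-1$. The exact coefficient of $\log\log R$ for $d<k$ is also open.

**Scope.** The constants depend on $k$, so the bounds give no numerical predictions at deployed sizes. They concern KL distortion and do not bound ranking metrics. The lower bounds cover cosine similarity as a special case, while the constructions use unnormalized vectors.

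## 6. Conclusion

On the all-subsets task below dimension $2k$, a softmax retriever can remove a $\lfloor d/2\rfloor/k$ share of the worst-case distortion and asymptotically no more. With polynomial sensitivity the share it removes vanishes. For $2\le d\le2k-2$, approaching the full share takes sensitivity exponential in a power of the corpus size.

## Impact Statement

This work is mathematical. It suggests reporting tail statistics alongside medians when evaluating retrieval distortion.

## A. Proofs

Given a retriever, let $V$ be the space of functions $i\mapsto\langle\theta,u_i\rangle+c$ on $[n]$, and let $D=\dim V\le d+1$. Write $\|f\|_Y=\max_{i\in Y}|f(i)|$ and $b=\log R$. Define
$$f_S(i)=\log(np_S(i)),\qquad G(S)=\sum_{i\in S}f_S(i),\qquad a_S=\max_{i\in S}f_S(i).$$
Then $f_S\in V$ and $\varepsilon(S)=\varepsilon_0-G(S)/k$. Since $\sum_ie^{f_S(i)}=n$, we have three facts.

- **(F1)** $f_S\le\log n$, and at most $ne^{-T}$ documents have $f_S\ge T$.
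- **(F2)** $\|f_S\|_{[n]}\le R$, because $\min f_S\le0\le\max f_S$.
- **(F3)** If $G(S)\ge0$, then $a_S\ge0$ and $\|f_S\|_S\le ka_S$.

### A.1. Upper and Lower Bounds on the Optimal Distortion

**Theorem A.1** (Stretched moment curve). *Let $2\le d<2k$, and let $m$ be an integer with $k\le m\le n$. There is a retriever of dimension $d$ and logit range at most $e^{4rm}$ such that every query satisfies*
$$\varepsilon(S)\le\varepsilon_0-\frac rk\log\frac mk+\log3.$$

**Interpretation** Taking $m=n$ gives the upper bound in (2). Taking $m=\lfloor(\log R)/4r\rfloor$, when this is at least $k$, gives an improvement of $(r/k)\log\log R-O_k(1)$.

**Proof**

1. **Documents**: Split the corpus into $m$ levels of size at most $2n/m$. A document $i$ in level $a\in[m]$ gets $x_i=4^a$ and $u_i=(x_i,\dots,x_i^d)$. Every polynomial in $x$ of degree at most $d$ is then an available logit function.

2. **Queries**: Let $s$ be the smaller of $r$ and the number of levels that $S$ meets. Let $y_1>\dots>y_s$ be the $s$ largest distinct values of $x$ on $S$. Use the logits
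$$h(x)=A\big(1-Q(x)^2\big),\qquad Q(x)=\prod_{l=1}^s\Big(1-\frac x{y_l}\Big),\qquad A=\log\frac mk.$$
Their range is at most $A\,4^{2rm}\le e^{4rm}$.

3. **Three kinds of level**: On the selected levels, $h=A$.

   On an unselected level above $y_s$, each factor of $Q$ with $y_l<x$ has absolute value at least $3$, and there is at least one such factor. The other factors have product at least $1-\sum_{j\ge1}4^{-j}=2/3$. Hence $h\le0$.

   On the level $x=4^{-\Delta}y_s$ with $\Delta\ge1$, we have $1\ge Q\ge1-\frac434^{-\Delta}$. Hence $0\le h\le\frac834^{-\Delta}A$.

4. **Normalization**: For $\alpha\in[0,1]$, convexity gives $e^{\alpha A}\le1+\alpha e^A$. Since $\sum_{\Delta\ge1}\frac834^{-\Delta}<1$ and $s+1\le k$,
$$\sum_ie^{h(x_i)}\le n+(s+1)\frac{2n}m\,e^A\le3n.$$
At least $r$ members of $S$ have $h=A$, and the others have $h\ge0$. Thus $\varepsilon(S)\le\log(3n/k)-rA/k$. ∎

A *cut* of a point configuration is a set $\{i:f(u_i)\ge0\}$ with $f$ affine. We use the Upper Bound Theorem in the following form: a $d$-polytope with at most $m$ vertices has at most $2\binom m{\lfloor d/2\rfloor}$ facets.

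**Lemma A.2** (Shallow subsets). *Let $1\le d<2k$, let $r<j\le k$, and let $\ell\ge k$ be real. Take any $n\ge k$ points in $\mathbb R^d$, with repetitions allowed, and a uniformly random $k$-subset $S$. The probability that some cut of size at most $\ell$ contains at least $j$ members of $S$ is at most $e^{7k}(\ell/n)^{j-r}$.*

**Proof**

1. **General position**: We may assume $\ell\le n$. Every cut is defined by an affine function that vanishes at none of the points, so every cut survives a small perturbation. We may therefore assume general position.

2. **Cuts of size $j$**: We claim that a subset $N$ of $m$ points has at most $2^{5k-1}\big(1+\binom mr\big)$ cuts of size $j$. This is clear for $m\le d$.

   Let $m>d$, and let $T$ be such a cut. The affine functions that are nonnegative on $T$ and nonpositive on $N\setminus T$ form a nonzero pointed polyhedral cone. An extreme ray of this cone vanishes on a set $B$ of $d$ points and is positive on a set $P\subseteq T$. So $T$ is the union of $P$ and one of the $2^d$ subsets of $B$.

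   To count these oriented hyperplanes, keep each point of $N$ with probability $1/2$. With probability at least $2^{-d-j}$, all of $B$ and none of $P$ is kept. At most $2\binom mr$ oriented hyperplanes have this property at once: they define facets if more than $d$ points are kept, and there are at most two otherwise. So there are at most $2^{2d+j+1}\binom mr$ cuts of size $j$, and $2d+j+1\le5k-1$.

3. **Shallow $j$-sets**: Call a $j$-set *shallow* if it lies in a cut of size at most $\ell$. Form $N$ by keeping each of the $n$ points with probability $\alpha=k/(k+\ell)$. A shallow set becomes a cut of $N$ with probability at least $\alpha^j(1-\alpha)^\ell\ge(k/2\ell)^je^{-k}$.

   We have $\mathbb E\binom{|N|}r=\binom nr\alpha^r\le e^k(n/\ell)^r$. By Step 2, the expected number of cuts of $N$ of size $j$ is at most $(32e)^k(n/\ell)^r$. The number of shallow sets is therefore at most $(32e^2)^k(2\ell/k)^j(n/\ell)^r$.

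4. **Union bound**: A fixed $j$-set lies in $S$ with probability at most $(k/n)^j$, and $64e^2<e^7$. ∎

**Theorem A.3** (Mean distortion). *For $1\le d<2k$, every retriever of dimension $d$ satisfies*
$$\mathbb E_S\,\varepsilon(S)\ge(1-r/k)\,\varepsilon_0-8\log k-9,$$
*where $S$ is a uniformly random query.*

**Interpretation** For a typical query, all but $r$ relevant documents are matched or outscored by a constant fraction of the corpus, whatever the logit range.

**Proof**

1. **Ranks**: Let $\rho_j\ge j$ be the number of documents whose probability is at least that of the $j$-th most probable member of $S$. That member has probability at most $1/\rho_j$. Put $Z_j=\log(n/\max(\rho_j,k))\in[0,\varepsilon_0]$. Then
$$G(S)\le\sum_{j=1}^k\Big(Z_j+\log\frac kj\Big)\le k+\sum_{j=1}^kZ_j.$$

2. **Tails**: For $j>r$ and $0\le z\le\varepsilon_0$, Lemma A.2 with $\ell=ne^{-z}$ gives $\Pr(Z_j\ge z)\le e^{7k-(j-r)z}$. Hence $\mathbb EZ_j\le(7k+1)/(j-r)$. Summing gives $\mathbb EG\le r\varepsilon_0+k+8k(1+\log k)$. ∎

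### A.2. Collapse at Polynomial Sensitivity

For nonempty $Y\subseteq[n]$, define a norm on $V$ by
$$N_Y(f)=\max\big(\|f\|_Y,\ \|f\|_{[n]}/R\big).$$
By (F2), $N_Y(f_S)\le\max(\|f_S\|_Y,1)$.

**Lemma A.4** (Trimming). *Let $0<t<1$, and let $J\ge2$ be an integer. There is a set $Y$ with $|Y|\ge n\,t^{Db/\log J}$ such that*
$$N_Y(f)\le4DJ\,N_{Y'}(f)$$
*for all $f\in V$ and all $Y'\subseteq Y$ with $|Y'|\ge t|Y|$.*

**Proof** Start with $Y=[n]$, and replace $Y$ by $Y'$ whenever the inequality fails. Let $B_Y$ be the unit ball of $N_Y$.

At a replacement, $B_Y\subseteq B_{Y'}$, and some $f\in B_{Y'}$ has $N_Y(f)>4DJ$. By convexity, $B_{Y'}$ contains the sets
$$\Big(1-\frac1{2D}\Big)B_Y+\frac{s}{2DJ}\,f,\qquad s=-J,\dots,J.$$
Their centers are more than $2$ apart in $N_Y$, so they are disjoint. Each has at least half the volume of $B_Y$. A replacement therefore multiplies the volume by at least $J$.

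Since $B_{[n]}\subseteq B_Y\subseteq R\,B_{[n]}$ throughout, there are at most $Db/\log J$ replacements. ∎

**Cells.** The evaluations $f\mapsto f(i)$, $i\in Y$, lie in the unit ball of the norm dual to $N_Y$. For $0<\delta\le1$, the standard volume bound covers this ball with at most $(5/\delta)^D$ balls of radius $\delta/2$. So $Y$ splits into at most $(5/\delta)^D$ *$\delta$-cells*, on each of which every $f\in V$ varies by at most $\delta N_Y(f)$. By (F1), every document $i$ in a cell $C$ satisfies
$$f_S(i)\le\log\frac n{|C|}+\delta N_Y(f_S). \tag{3}$$

**Theorem A.5** (Collapse). *For $1\le d<2k$, every retriever of dimension $d$ and logit range at most $R$ has a query with $\varepsilon(S)\ge\varepsilon_0-O_k(\sqrt{\log R})$.*

**Interpretation** At polynomial sensitivity, removing one dimension from $2k$ raises the optimal worst-case distortion from $o(1)$ to $(1-o(1))\log n$.

**Proof**

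1. **Trimming**: Apply Lemma A.4 with $t=e^{-9k}$ and $J=\lceil e^{\sqrt b}\rceil$. Since $D\le2k$, the ratio $\rho=n/|Y|$ satisfies $\log\rho\le18k^2\sqrt b$. If $|Y|<ke^{8k}$, then $\varepsilon_0=O_k(\sqrt b)$ and there is nothing to prove. Otherwise, let $S$ be a uniformly random $k$-subset of $Y$.

2. **The values on $S$ control the norm**: By Lemma A.2 with $j=k$, with probability at least $1-e^{-k}>1/2$ every cut of $Y$ containing $S$ has more than $e^{-8k}|Y|$ elements. Suppose this happens. By (F1), the set
$$Y'=\{i\in Y:-\|f_S\|_S\le f_S(i)\le\log(\rho/t)\}$$
has at least $(e^{-8k}-t)|Y|\ge t|Y|$ elements. Lemma A.4 gives
$$N_Y(f_S)\le L\,(1+\|f_S\|_S),\qquad L=8kJ\log(\rho/t).$$

3. **Large cells**: Split $Y$ into $\delta$-cells with $\delta=1/(2kL)$. Cells smaller than $|Y|(\delta/5)^D/(2k)$ cover at most a $1/(2k)$ fraction of $Y$. So $S$ avoids them with probability at least $1/2$. Fix a query $S$ that avoids them and satisfies Step 2.

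4. **Conclusion**: If $G(S)<0$, we are done. Otherwise (F3) gives $\delta N_Y(f_S)\le(1+a_S)/2$. Then (3) gives
$$a_S\le\log\big(2k\rho\,(5/\delta)^D\big)+\frac{1+a_S}2.$$
The logarithm is $O_k(\sqrt b)$, so $G(S)\le ka_S=O_k(\sqrt b)$. ∎

### A.3. Exponential Lower Bounds on Sensitivity

The previous proof loses a constant fraction of the corpus at each trimming step. We now lose only an $O(1/b)$ fraction per step, and build the query from cells that determine the norm.

**Lemma A.6** (A frame of large cells). *Let $0<\delta\le1/(72D^2)$. There are a set $Y$, distinct $\delta$-cells $C_0,\dots,C_q$ of $Y$ with $q\le D-1$, and a set $Z$ of $D-1-q$ documents, such that*
$$|C_0|\ge\frac n2\Big(\frac\delta5\Big)^D,\qquad|C_l|\ge\frac n{4Db}\Big(\frac\delta5\Big)^D\quad(1\le l\le q).$$
*Moreover, for every choice of $x_l\in C_l$ and every $f\in V$,*
$$N_Y(f)\le48D^2\max\Big(\max_{0\le l\le q}|f(x_l)|,\ \max_{z\in Z}\frac{|f(z)|}R\Big). \tag{4}$$
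*In particular, the $D$ values $f(x_l)$ and $f(z)$ can be prescribed arbitrarily.*

**Proof**

1. **Heavy cells**: Apply Lemma A.4 with $J=3$ and $t=1-\eta$, where $\eta=1/(2Db)$. Then $|Y|\ge n(1-\eta)^{Db}\ge n/2$. Call a $\delta$-cell *heavy* if it has at least $\eta|Y|(\delta/5)^D$ elements. The union $Y'$ of the heavy cells has size at least $t|Y|$, so $N_Y\le12D\,N_{Y'}$. Let $C_0$ be a largest cell.

2. **A basis**: Choose one representative from each heavy cell. Let $\Phi$ consist of the evaluations at these representatives and the functionals $f\mapsto f(z)/R$ for $z\in[n]$. This set spans the dual of $V$. Let $\varphi_0$ be the evaluation at the representative of $C_0$.

   Among the bases in $\Phi$ that contain $\varphi_0$, choose one of largest absolute determinant. Its elements determine $C_0,\dots,C_q$ and $Z$. Expand any $\varphi\in\Phi$ in this basis. By Cramer's rule, all coefficients except that of $\varphi_0$ have absolute value at most $1$. Evaluating at the constant function $1$ bounds the remaining coefficient by $D$. The absolute values of the coefficients therefore sum to at most $2D$.

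3. **The norm bound**: Let $\mu$ be the maximum on the right of (4), and let $N=N_Y(f)$. Each basis functional has absolute value at most $\mu+\delta N$ on $f$. Hence $N_{Y'}(f)\le2D(\mu+\delta N)+\delta N$, and
$$N\le24D^2\mu+36D^2\delta N\le24D^2\mu+N/2.$$
This proves (4). The map from $f$ to its $D$ listed values is thus injective, and so bijective. ∎

**Theorem A.7** (Double-logarithmic law). *Let $1\le d<k$. For every retriever of dimension $d$ and logit range at most $R$, an $\Omega_k((\log R)^{-d-1})$ fraction of the queries satisfy*
$$\varepsilon(S)\ge\varepsilon_0-\frac dk\log\log R-O_k(\log\log\log R).$$

**Interpretation** When $k>d$, one query can meet every cell of the frame. Its logits are then nearly constant on each cell, unless it does worse than the uniform distribution.

**Proof**

1. **The queries**: Apply Lemma A.6 with $\delta=1/(100k^3\log b)$, which is allowed because $D\le k$. If $|C_0|<k$, then $\log n=O_k(\log\log b)$ and every query satisfies the bound.

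   Otherwise, let $S$ consist of one document from each of $C_1,\dots,C_q$ and $k-q\ge1$ documents from $C_0$. Since $q\le d$, such queries form a fraction $\Omega_k(\delta^{Dk}b^{-q})\ge\Omega_k(b^{-d-1})$ of all queries.

2. **The logits are nearly constant on cells**: We may assume $G(S)\ge0$. By (4), (F2) and (F3),
$$\delta N_Y(f_S)\le48k^2\delta\,(1+ka_S)\le\frac{1+a_S}{2\log b}.$$
Then (3) gives $a_S\le O_k(\log b)+(1+a_S)/2$. Hence $a_S=O_k(\log b)$ and $\delta N_Y(f_S)=O_k(1)$.

3. **Summation**: By (3), each member of $S$ in $C_0$ has $f_S\le O_k(\log\log b)$. Each of the other $q\le d$ members has $f_S\le\log b+O_k(\log\log b)$. So $G(S)\le d\log b+O_k(\log\log b)$. ∎

**Theorem A.8** (Dimensions between $k$ and $2k$). *Let $k\le d<2k$. Every retriever of dimension $d$ and logit range at most $R$ has a query with*
$$\varepsilon(S)\ge\varepsilon_0-\frac{d-k}k\log n-O_k\big(\log\log(nR)\big).$$

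**Interpretation** With unrestricted logits, a retriever can single out $r$ relevant documents of every query. With range $\exp(n^{o(1)})$, it can single out at most $d-k$ for some query.

**Proof** We may assume that $G(S)\ge0$ for all $S$. Then $\|f_S\|_S\le k\log n$ by (F1) and (F3).

1. **The frame**: Apply Lemma A.6 with $\delta=1/(300k^3\log n)$. This is allowed because $D\le2k$, and it gives $48D^2\delta\cdot k\log n<1$. Let $m=\min_l|C_l|$, so that $\log(n/m)=O_k(\log\log(nR))$. If $m<e^{9k}$, the claim follows from $\varepsilon(S)\ge0$. Assume from now on that $m\ge e^{9k}$.

   If $q<k$, choose $S$ as in Theorem A.7. Then (4) gives $\delta N_Y(f_S)\le1$, and (3) gives $G(S)\le k(1+\log(n/m))$, which suffices.

2. **Interpolation**: Now let $q\ge k$, so that $j=D-k$ lies in $[1,k]$. Take subsets $E_1,\dots,E_k$ of size $m$ from $k$ distinct cells of the frame. By Lemma A.6, for any $x_l\in E_l$ and any reals $w_1,\dots,w_k$, there is $h\in V$ with
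$$h(x_l)=w_l\quad(1\le l\le k),\qquad N_Y(h)\le48D^2\max_l|w_l|. \tag{5}$$
Indeed, we prescribe the value $0$ at the other positions of the frame. Choose the $x_l\in E_l$ independently and uniformly, and let $S=\{x_1,\dots,x_k\}$.

3. **Reduction to dimension $2j-1$**: Let $t=e^{-9k}$. Call a $j$-set $I\subseteq[k]$ *bad* if some $\nu\in V$ vanishes on $S$ and is nonnegative at no more than $tjm$ points of $U=\bigcup_{l\in I}E_l$.

   Fix $I$ and condition on the $x_l$ with $l\notin I$. By (5), the functions in $V$ that vanish at these $k-j$ documents form a space $W$ of dimension $D-(k-j)=2j$.

   Apply (5) with $w_l=1$ for $l\in I$ and $w_l=0$ otherwise, using arbitrary fixed points of $E_l$ for $l\in I$. The resulting $h_0\in W$ varies by less than $1$ on each cell, so it is positive on $U$.

   The functions $\nu/h_0$ on $U$, for $\nu\in W$, form a space of dimension at most $2j$ that contains the constants. They are therefore affine functions of a configuration of $jm$ points in $\mathbb R^{2j-1}$. This configuration does not depend on the $x_l$ with $l\in I$.

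4. **Some query has no bad set**: If $I$ is bad, then $\{x_l:l\in I\}$ lies in a cut of this configuration of size at most $tjm$. By Lemma A.2, with $j$ in place of $k$, a uniformly random $j$-subset of $U$ has this property with probability at most $e^{7j}t$.

   A uniformly random $j$-subset meets every $E_l$, $l\in I$, with probability $m^j/\binom{jm}j\ge e^{-j}$. So $I$ is bad with probability at most $e^{8j}t\le e^{-k}$. There are at most $2^k$ sets $I$, so we can fix a query $S$ with no bad set.

5. **At most $d-k$ large logits**: Use (5) to find $h$ that agrees with $f_S$ on $S$. It varies by at most $1$ on each cell, and $\nu=f_S-h$ vanishes on $S$. Put $T=\log(n/(tm))$.

   Suppose that $f_S(x_l)\ge T+1$ for all $l$ in some $j$-set $I$. Every $i\in U$ with $\nu(i)\ge0$ then has $f_S(i)\ge h(i)\ge T$. By (F1) there are at most $tm$ such documents, so $I$ is bad, a contradiction.

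   Hence at most $j-1\le d-k$ members of $S$ have $f_S\ge T+1$, and $G(S)\le(d-k)\log n+k(T+1)$. ∎

**Corollary A.9** (Exponential sensitivity). *Fix $2\le d\le2k-2$ and $\gamma$ with $\max(d-k,0)/k<\gamma<r/k$. Let $R_\gamma$ be the infimum of the logit ranges of retrievers of dimension $d$ with $\max_S\varepsilon(S)\le(1-\gamma)\varepsilon_0$. Then $R_\gamma=\exp(n^{\Theta(1)})$ as $n\to\infty$. If $d<k$, then*
$$\exp\big(n^{\gamma k/d-o(1)}\big)\le R_\gamma\le\exp\big(O_k(n^{\gamma k/r})\big).$$

**Proof** For the upper bound, which holds for all the stated $d$, apply Theorem A.1 with $m=\lceil3^{k/r}k\,(n/k)^{\gamma k/r}\rceil$. This is at most $n$ for large $n$.

For $d<k$, Theorem A.7 gives $\gamma\varepsilon_0\le(d/k)\log\log R+O_k(\log\log\log R)$. For $d\ge k$, Theorem A.8 gives $(\gamma-(d-k)/k)\log n\le O_k(\log\log(nR))$. Solving for $R$ gives the lower bounds. ∎

### A.4. Typical Queries at Polynomial Sensitivity

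**Theorem A.10.** *Let $3\le d<2k$ and $s=\lfloor(d-1)/2\rfloor$, and let $B$ be an integer with $k\le B\le n$. There is a retriever of dimension $d$ and logit range $n^{O(dB)}$ for which all but a $k^2/B$ fraction of the queries satisfy $\varepsilon(S)\le(1-s/k)\varepsilon_0+3$.*

**Interpretation** The collapse theorems cannot be extended to the median query. For odd $d$ we have $s=r$, and $B=100k^2$ gives the statement in Sec. 5.1.

**Proof**

1. **Documents**: Split the corpus into $B$ levels of size at most $\lceil n/B\rceil$. A document $i$ in level $a$ gets $x_i=\lambda^a(n+i)$, where $\lambda=64n^3$, and $u_i=(x_i,\dots,x_i^d)$.

   Two random distinct documents share a level with probability at most $1/B$. So all but a $k^2/B$ fraction of the queries meet $k$ distinct levels. Give the remaining queries $\theta_S=0$.

2. **Queries**: Let $y_1>\dots>y_s$ be the largest values of $x$ on $S$, and define $Q$ as in Theorem A.1. Use the logits
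$$h(x)=\varepsilon_0\big(1-Q(x)^2\big)-32n^2\varepsilon_0\,\frac x{y_s}\,Q(x)^2.$$
The degree is $2s+1\le d$, and the range is $n^{O(dB)}$.

3. **Values**: The $s$ selected documents have $h=\varepsilon_0$. On the levels below that of $y_s$, we have $x/y_s\le2/\lambda$ and $1-4/\lambda\le Q\le1$, so $|h|\le1$.

   Every other document has $x/y_s\ge1/2$. At most one factor of $Q$ comes from its own level, and that factor has absolute value at least $1/(2n)$. Factors from lower levels have absolute value at least $1$, and factors from higher levels have product at least $1/2$. So $|Q|\ge1/(4n)$ and $h\le0$.

4. **Distortion**: The normalizing sum is at most $sn/k+en\le4n$. The unselected members of $S$ lie on lower levels, so the logits on $S$ sum to at least $s\varepsilon_0-k$. Hence $\varepsilon(S)\le(1-s/k)\varepsilon_0+1+\log4$. ∎
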